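\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\per}{per}
\newcommand{\la}{\lambda}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{Diagonal scalings, random assignments and the eigenvalue conditioning of Gaussian pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well diagonal scalings condition the eigenvalues of $n\times n$ pencils $\la B-A$ whose entries are independent centered complex Gaussian variables. The variances are arbitrary, subject to forming a fully indecomposable pattern. Our main tool is an exact identity: the moduli of the nonzero finite eigenvalues and of their right eigenvectors have the same mean distribution as the solutions of a max-plus problem in which each variance is divided by an independent exponential variable. From it we obtain a guarantee for Sinkhorn--Knopp balancing of the pencil. If the doubly stochastic scaling of the variances has conductance $h$, then with high probability the eigenvalues of the balanced pencil in any fixed annulus $1/R\le|\la|\le R$ have condition numbers $n^{O(1/h)}$, however sparse or badly scaled the pencil is. When $A$ and $B$ have the same variances this holds for all eigenvalues, and we also find the worst case over all variances. For balancing it is $e^{\Theta(n)}$. A new scaling, computed from the variances by solving one random assignment problem, achieves $e^{O(\sqrt{n\log n})}$, and no diagonal scaling can guarantee $e^{o(\sqrt n)}$.
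\end{abstract}

\section{Introduction}

Scaling an $n\times n$ complex pencil $\la B-A$ means replacing it by $D_\ell(\la B-A)D_r$, where $D_\ell$ and $D_r$ are positive diagonal matrices. The eigenvalues do not change. Their condition numbers do, and so does the accuracy delivered by a backward stable method such as the $QZ$ algorithm. Ward \cite{Ward} chose the scaling so as to bring the entries close to $1$ in modulus. Lemonnier and Van Dooren \cite{LVD} proposed instead to minimize the Frobenius norm for a fixed value of $\det(D_\ell D_r)$. Dopico, Quintana and Van Dooren \cite{DQV} identified this second method with the Sinkhorn--Knopp scaling \cite{SK} of the matrix with entries $|A_{ij}|^2+|B_{ij}|^2$. They extended it to singular and rectangular pencils and observed large gains in accuracy. We refer to this method as \emph{balancing}.

The case for balancing rests on experiments and on an analogy: the same minimization, taken over all nonsingular transformations, leads to well conditioned eigenvalues \cite{LVD}. For diagonal transformations we know of no theorem that bounds the condition numbers of the balanced pencil, and the related balancing of a single matrix is known to be harmful at times \cite{JLL,Wat}. So one would like to know when balancing works, how badly it can fail, and whether another diagonal scaling could do better.

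Balancing sees only the moduli of the entries, and these do not rule out a defective eigenvalue. Some genericity is therefore needed. We take the entries to be independent centered complex Gaussian variables, and leave their variances, including the zero pattern, arbitrary. In this model even the smallest singular value of one matrix is hard to estimate. The polynomial bounds for centered matrices of Rudelson and Zeitouni \cite{RZ} and Cook \cite{Cook} require a number of sizeable entries per row that is proportional to $n$. Tikhomirov \cite{Tik} treats sparser matrices with a diagonal shift, with weaker bounds. Cheung and Cucker \cite{CC} allow any zero pattern, but they study componentwise condition numbers, which scaling does not affect.

In this paper we show that the model can be solved in terms of the optimal assignment problem. Max-plus algebra is known to describe the \emph{orders of magnitude} of the eigenvalues of strongly graded pencils \cite{ABG,GS}. We prove that, once each variance is divided by an independent exponential variable, it describes the mean distribution of the moduli of eigenvalues and right eigenvectors \emph{exactly}, for every $n$ (Theorem~\ref{th:main} and Corollary~\ref{cor:pencil}). When $A$ and $B$ have the same variances, the mean square sensitivity of the spectrum to an entry equals the probability that this entry belongs to the optimal assignment (Theorem~\ref{th:sens}). For fully indecomposable patterns, the three questions above then have the following answers.
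\begin{enumerate}
\item If the doubly stochastic scaling of the variances has conductance $h$, balancing gives condition numbers $n^{O(1/h)}$ with high probability (Theorem~\ref{th:bal}). This covers the eigenvalues in a fixed annulus, and all eigenvalues if $A$ and $B$ have the same variances. The bound is polynomial for some patterns with only three entries per row.
\item If $A$ and $B$ have the same variances, balancing gives condition numbers $e^{O(n)}$ with high probability, and for some variances it gives $e^{\Omega(n)}$ (Theorems~\ref{th:worst} and~\ref{th:lower}).
\item In the same setting, a scaling computed from the variances by one random assignment problem gives $e^{O(\sqrt{n\log n})}$ with high probability. No diagonal scaling can guarantee $e^{o(\sqrt n)}$, even if it is chosen with full knowledge of the pencil (Theorems~\ref{th:worst} and~\ref{th:lower}).
\end{enumerate}

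The exact identity joins three known facts. The mean density of zeros of a sparse Gaussian polynomial system is a mixed discriminant \cite{MR}. Max-plus zeros are counted by determinants of exponent vectors \cite{HS}. The logarithm of a sum of exponentials is, up to a constant, the mean of a randomly perturbed maximum \cite{McF}. We have not found the resulting identity in the literature. Gaussian determinants \cite{Bar} and randomly weighted assignments \cite{BS} have both been used to estimate permanents, and Corollary~\ref{cor:det} gives an exact relation between the two. Scaling with the dual variables of an assignment problem goes back to \cite{ON}, and expansion was used to bound such variables for identically distributed costs in \cite{FS}.

Section~\ref{sec:pre} collects definitions and known tools. In Section~\ref{sec:exact} we prove the exact identities. Section~\ref{sec:bal} contains the guarantee for balancing. Section~\ref{sec:worst} gives the bounds that need no assumption on the conductance, and introduces the new scaling. In Section~\ref{sec:ex} we present the examples that show the limits of diagonal scaling, and Section~\ref{sec:end} lists some open problems.

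\section{Preliminaries: Balancing, conductance and Gaussian pencils}\label{sec:pre}

Throughout, $n\ge2$, logarithms are natural, and $\gamma$ is Euler's constant. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise. We write $M^{ij}$ for the matrix $M$ without row $i$ and column $j$, and $\osc V=\max_jV_j-\min_jV_j$ for a real vector $V$.

Let $\la$ be a simple eigenvalue of a regular pencil, with right and left eigenvectors $x$ and $y$. Put $\|(A,B)\|_F^2=\|A\|_F^2+\|B\|_F^2$. The condition number of $\la$ in the chordal metric, for perturbations measured relative to this norm, is \cite{SS}
\begin{equation}\label{eq:kappa}
\kappa(\la)=\frac{\|(A,B)\|_F\,\|x\|_2\,\|y\|_2}{\sqrt{|y^*Ax|^2+|y^*Bx|^2}}\ \ge\ 1 .
\end{equation}
We denote its maximum over all eigenvalues by $\kappa_{\max}$. A scaling replaces $x,y$ by $D_r^{-1}x$, $D_\ell^{-1}y$ and leaves the denominator unchanged. So it multiplies $\kappa(\la)$ by at most $\kappa_2(D_\ell)\kappa_2(D_r)$, where $\kappa_2$ is the spectral condition number. In particular, rounding a scaling to powers of $2$ changes all our bounds by a factor of at most $4$.

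A nonnegative square matrix $M$ has a \emph{positive diagonal} if $\prod_iM_{i\pi(i)}>0$ for some permutation $\pi$. It is \emph{fully indecomposable} if every $M^{ij}$ has a positive diagonal. Equivalently, it has the zero pattern of a doubly stochastic matrix whose bipartite graph is connected \cite{BR}. Such a matrix has exactly one doubly stochastic diagonal scaling, and the two diagonal factors are unique up to a scalar \cite{SK}. A pencil is \emph{balanced} if the matrix $[\,|A_{ij}|^2+|B_{ij}|^2\,]$ is doubly stochastic. Thus a pencil with a fully indecomposable pattern has a unique balanced scaling, which is not affected by any previous scaling.

\begin{definition}
Regard an $n\times n$ doubly stochastic matrix $S$ as a bipartite graph on $2n$ vertices with edge weights $S_{ij}$. Its \emph{conductance} is the minimum, over vertex sets $\mathcal X$ with $0<|\mathcal X|\le n$, of the total weight of the edges leaving $\mathcal X$ divided by $|\mathcal X|$.
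\end{definition}

The conductance $h$ satisfies $(1-s_2)/2\le h\le1$, where $s_2$ is the second singular value of $S$; the lower bound is the easy half of Cheeger's inequality. Since $s_2^2$ is the asymptotic convergence rate of the Sinkhorn--Knopp algorithm \cite{Kni}, a fast rate implies a large conductance. Suppose that real numbers $F_i$ and $f_j$ are attached to the rows and columns, with at most $n$ of the $2n$ numbers positive and at most $n$ negative. Integration over level sets gives
\begin{equation}\label{eq:cheeger}
h\Big(\sum_i|F_i|+\sum_j|f_j|\Big)\le\sum_{i,j}S_{ij}|F_i-f_j| .
\end{equation}

\begin{definition}
A \emph{Gaussian matrix with profile} $M\ge0$ has entries $\sqrt{M_{ij}}\,g_{ij}$, where the $g_{ij}$ are independent standard complex Gaussian variables, so that $|g_{ij}|^2$ is a standard exponential variable. A \emph{Gaussian pencil with profiles} $M_A,M_B$ is a pencil whose coefficients $A,B$ are independent Gaussian matrices with these profiles. It has \emph{common profile} $M$ if $M_A=M_B=M$.
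\end{definition}

\begin{remark}\label{rem:rot}
Every rotation of the Riemann sphere is induced by applying one $2\times2$ unitary matrix to all the pairs $(A_{ij},B_{ij})$. This operation preserves the eigenvectors, the denominator in \eqref{eq:kappa} and the numbers $|A_{ij}|^2+|B_{ij}|^2$. For a common profile it also preserves the distribution of the pencil. The annulus $1/2\le|\la|\le2$ is the band of heights $[-3/5,3/5]$ on the unit sphere. Since $3/5>1/\sqrt3$, three rotated copies of it cover the sphere. For a common profile it is therefore enough to treat this annulus, at the price of a factor $3$ in the failure probability.
\end{remark}

\begin{lemma}\label{lem:generic}
If $M_A+M_B$ has a positive diagonal, then almost surely the Gaussian pencil is regular and its nonzero finite eigenvalues are simple. If $M_A+M_B$ is fully indecomposable, then almost surely no cofactor of $\la B-A$ vanishes at any of these eigenvalues. In particular, their eigenvectors have no zero components.
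\end{lemma}
\begin{proof} See Appendix A. \end{proof}

We use two standard probabilistic tools. The first is the Kac--Rice formula \cite[Chapter 6]{AW}. Let $f_1,\dots,f_d$ be finite linear combinations of functions $e^{\alpha\cdot\zeta}$, where $\alpha\in\mathbb Z^d$ and $\zeta\in(\C/2\pi\mathrm i\mathbb Z)^d$, with independent centered complex Gaussian coefficients. Let $\sigma_i^2(\zeta)>0$ be the variance of $f_i(\zeta)$, and let $J$ be the complex Jacobian matrix of $f$. Then, for every nonnegative measurable function $F$ of $\zeta$ and the coefficients,
\begin{equation}\label{eq:KR}
\E\sum_{\zeta:\ f(\zeta)=0,\ \det J\ne0}F=\int\E\big[F\,|\det J|^2\ \big|\ f(\zeta)=0\big]\prod_{i=1}^d\frac1{\pi\sigma_i^2(\zeta)}\,d\zeta .
\end{equation}

The second concerns a vector $\xi$, of any dimension, whose coordinates are logarithms of independent standard exponential variables. There is an absolute constant $\theta_0>0$ such that
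\begin{equation}\label{eq:poinc}
\E\exp\big(\theta_0|F(\xi)-\E F(\xi)|\big)\le2
\end{equation}
for every $F$ that is $2$-Lipschitz in the Euclidean norm. Indeed, each coordinate has a log-concave density and so satisfies a Poincar\'e inequality \cite{Bob}. This inequality passes to products with the same constant, and it implies \eqref{eq:poinc} \cite{BL}.

\section{Gaussian pencils and random assignment problems}\label{sec:exact}

The basic identity is easiest to see for general polynomial systems. For $i=1,\dots,d$, let $\mathcal A_i\subset\mathbb Z^d$ be a nonempty finite set with weights $m_{i\alpha}>0$, $\alpha\in\mathcal A_i$. Take independent standard complex Gaussian variables $g_{i\alpha}$ and independent standard exponential variables $E_{i\alpha}$. We compare the Gaussian polynomials and the max-plus polynomials
\[
f_i(z)=\sum_{\alpha\in\mathcal A_i}\sqrt{m_{i\alpha}}\,g_{i\alpha}z^\alpha
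\qquad\text{and}\qquad
\max_{\alpha\in\mathcal A_i}\,(w_{i\alpha}+\alpha\cdot V),\quad w_{i\alpha}=\log\frac{m_{i\alpha}}{E_{i\alpha}} .
\]
A point $V\in\R^d$ is a \emph{max-plus zero} if, for each $i$, the maximum is attained at exactly two exponents $\alpha_i,\beta_i$, and $\Delta:=\det[\alpha_1-\beta_1,\dots,\alpha_d-\beta_d]\ne0$. Its multiplicity is $|\Delta|$.

\begin{theorem}\label{th:main}
Let $\Omega\subset\R^d$ be a Borel set. The expected number of nondegenerate zeros $z\in(\C\setminus\{0\})^d$ of $f$ with $(\log|z_1|^2,\dots,\log|z_d|^2)\in\Omega$ equals the expected number of max-plus zeros in $\Omega$, counted with multiplicity.
\end{theorem}

\begin{proof}
Put $\sigma_i^2=\sum_\alpha m_{i\alpha}e^{\alpha\cdot V}$ and $Q_{i\alpha}=m_{i\alpha}e^{\alpha\cdot V}/\sigma_i^2$. We show that both expectations equal $\int_\Omega\rho$, where
\[
\rho(V)=\sum\Delta^2\prod_{i=1}^dQ_{i\alpha_i}Q_{i\beta_i}
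\]
and the sum runs over all choices of one unordered pair $\{\alpha_i,\beta_i\}$ from each $\mathcal A_i$.

Write $z_k=e^{\zeta_k}$ with $\zeta_k=V_k/2+\mathrm i\vartheta_k$. Given $f=0$, the rows of $J$ are independent centered Gaussian vectors. Row $i$ has covariance $\sigma_i^2$ times
\[
\sum_\alpha Q_{i\alpha}\alpha\alpha^T-\Big(\sum_\alpha Q_{i\alpha}\alpha\Big)\Big(\sum_\alpha Q_{i\alpha}\alpha\Big)^T
=\sum_{\{\alpha,\beta\}}Q_{i\alpha}Q_{i\beta}(\alpha-\beta)(\alpha-\beta)^T .
\]
By expanding $\det J\,\overline{\det J}$ we see that $\E|\det J|^2$ is linear in the covariance of each row. For covariances $v_iv_i^T$ with real $v_i$ it equals $\det[v_1,\dots,v_d]^2$. Hence $\E[|\det J|^2\mid f=0]=\rho(V)\prod_i\sigma_i^2$. In \eqref{eq:KR} we have $d\zeta=2^{-d}dV\,d\vartheta$, and integration over $\vartheta$ cancels the factor $(2\pi)^{-d}$. This proves the claim for the Gaussian system.

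Now fix pairs with $\Delta\ne0$. The equations
\[
w_{i\alpha_i}+\alpha_i\cdot V=w_{i\beta_i}+\beta_i\cdot V=t_i,\qquad i=1,\dots,d,
\]
define a linear bijection from $(V,t)$ to these $2d$ weights, with Jacobian $|\Delta|$. Put $\Lambda_i=\sigma_i^2e^{-t_i}$. The equations say that $E_{i\alpha}=Q_{i\alpha}\Lambda_i$ for $\alpha=\alpha_i,\beta_i$. The point $V$ is a zero with these pairs exactly when $E_{i\alpha}>Q_{i\alpha}\Lambda_i$ for all other $\alpha$. The density of $w_{i\alpha}$ is $E_{i\alpha}e^{-E_{i\alpha}}$, and $\sum_\alpha Q_{i\alpha}=1$. So this event has density $|\Delta|\prod_iQ_{i\alpha_i}Q_{i\beta_i}\Lambda_i^2e^{-\Lambda_i}$ in the variables $(V,t)$. In the variables $(V,\Lambda)$ its density is
\begin{equation}\label{eq:joint}
|\Delta|\,\prod_{i}Q_{i\alpha_i}Q_{i\beta_i}\ \prod_i\Lambda_ie^{-\Lambda_i}.
\end{equation}
We integrate over $\Lambda$, multiply by the multiplicity and sum over the pairs. The result is $\rho(V)$.
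\end{proof}

Let us apply this to $(\la B-A)x=0$, with unknowns $\la,x_1,\dots,x_{n-1}$ and $x_n=1$. By Lemma~\ref{lem:generic}, the nondegenerate zeros are the eigenpairs with $\la\ne0,\infty$, and we obtain the following.

\begin{corollary}\label{cor:pencil}
Let $M_A+M_B$ be fully indecomposable. To each nonzero finite eigenvalue $\la$ of the Gaussian pencil, with right eigenvector $x$, attach the point $(s,V)$ given by $s=\log|\la|^2$ and $V_j=\log|x_j/x_n|^2$. These points have the same mean counting measure as the max-plus zeros, with $V_n=0$ and counted with multiplicity, of
\[
\max_j\ \max\Big\{\log\frac{(M_A)_{ij}}{E_{ij}}+V_j,\ \ \log\frac{(M_B)_{ij}}{E'_{ij}}+s+V_j\Big\},\qquad i=1,\dots,n,
\]
where all $E_{ij}$ and $E'_{ij}$ are independent standard exponential variables.
\end{corollary}

For linear systems the max-plus zero is given by optimal assignments. With a profile $M$ we associate the random weights and the optimal value
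\begin{equation}\label{eq:W}
W_{ij}=\log\frac{M_{ij}}{E_{ij}}\in[-\infty,\infty),\qquad\opt W=\max_\pi\sum_iW_{i\pi(i)} ,
\end{equation}
where $\pi$ runs over all permutations.

\begin{theorem}\label{th:null}
Let $X$ be Gaussian with a fully indecomposable profile $M$. Fix a row $k$, and put $V_j=\opt W^{kj}$.
\begin{itemize}
\item[\rm(a)] The vectors $(\log|\det X^{kj}|^2)_j$ and $V$ have the same distribution modulo constant vectors.
\item[\rm(b)] Put $t_i=\max_j(W_{ij}+V_j)$ for $i\ne k$. Almost surely, for each column $l$ there is a bijection $\pi$ from the rows $i\ne k$ to the columns $j\ne l$ with $W_{i\pi(i)}+V_{\pi(i)}=t_i$.
\item[\rm(c)] For $i\neq k$, the variable $\Lambda_i=e^{-t_i}\sum_jM_{ij}e^{V_j}$ has density $\Lambda e^{-\Lambda}$ and is independent of $V$ modulo constants.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:main} to the equations $(Xx)_i=0$, $i\ne k$, with $x_n=1$. All minors $\det X^{kj}$ are almost surely nonzero. So there is exactly one zero, it is nondegenerate, and $|x_j|$ is proportional to $|\det X^{kj}|$.

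A choice of pairs is now a graph with $n-1$ edges on the set of columns, one edge for each row. We have $|\Delta|=1$ if this graph is a spanning tree, and $\Delta=0$ otherwise. Let $V'$ be a max-plus zero, with row maxima $t_i'$. Root its tree at a column $l$, and assign each row to the endpoint of its edge that is farther from $l$. Every row attains its maximum in this assignment. It is therefore optimal for $W^{kl}$, and
\[
\opt W^{kl}=\sum_{i\ne k}t_i'-\sum_jV_j'+V_l' .
\]
Hence $V'=V$ modulo constants; this is the max-plus Cramer rule \cite{RST}. In particular there is at most one max-plus zero. The expected number is $1$, so almost surely there is exactly one. This gives (a) and (b), and (c) follows from the product form of \eqref{eq:joint}.
\end{proof}

For a Gaussian matrix $X$ with profile $M$ we define
\[
\varphi(M)=\E\log|\det X|^2,\qquad\psi(M)=\E\opt W .
\]
Both are finite if $M$ has a positive diagonal, and both are $-\infty$ otherwise. A linear combination of independent Gaussian variables is Gaussian, and a minimum of independent exponential variables is exponential. So expansion along row $i$ gives
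\begin{equation}\label{eq:row}
|\det X|^2=E\sum_jM_{ij}|\det X^{ij}|^2,\qquad e^{\opt W}=\frac1{E'}\sum_jM_{ij}e^{\opt W^{ij}},
\end{equation}
where $E$ and $E'$ are standard exponential variables independent of the other rows.

\begin{corollary}\label{cor:det}
For every nonnegative $n\times n$ matrix $M$ we have $\psi(M)=\varphi(M)+2\gamma n$. Moreover, if $M_\varepsilon$ is obtained by adding $\varepsilon$ to all entries of $M$, then $\varphi(M_\varepsilon)\to\varphi(M)$ as $\varepsilon\downarrow0$.
\end{corollary}

\begin{proof}
Let $M$ be positive. Since $\E\log E=-\gamma$, the identity holds for $1\times1$ matrices. By \eqref{eq:row} and Theorem~\ref{th:null}(a),
\[
\varphi(M)-\varphi(M^{11})+\gamma=\psi(M)-\psi(M^{11})-\gamma ,
\]
and the identity follows by induction.

For general $M$, monotone convergence gives $\psi(M_\varepsilon)\to\psi(M)$. Let $G$ be an independent matrix of standard complex Gaussian variables, so that $X+\sqrt\varepsilon\,G$ has profile $M_\varepsilon$. The function $z\mapsto\log|\det(X+zG)|$ is subharmonic, which gives $\varphi(M_\varepsilon)\ge\varphi(M)$. Fatou's lemma gives $\limsup\varphi(M_\varepsilon)\le\varphi(M)$.
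\end{proof}

\subsection{From null vectors to eigenvalue condition numbers}

The next lemma transfers estimates at a fixed value of $\la$ to all the eigenvalues in an annulus. We write $N(\la)=M_A+|\la|^2M_B$ for the profile of $\la B-A$.

\begin{lemma}\label{lem:transfer}
Let $M_A+M_B$ be fully indecomposable, and consider the annulus $1/R\le|\la|\le R$, where $R>1$.
\begin{itemize}
\item[\rm(a)] For each $i$ and each $\la$ in the annulus, let $\mathcal E_i(\la)$ be an event of probability at most $p$, measurably determined by $\la$ and the rows of $\la B-A$ other than row $i$. The probability that $\mathcal E_1(\la),\dots,\mathcal E_n(\la)$ all hold at some eigenvalue in the annulus is at most $4n^2p\log R$.
\item[\rm(b)] Except with probability $4n\delta\log R$, all eigenvalues in the annulus satisfy
\[
|y^*Ax|^2\ge\delta\sum_{i,j}N_{ij}(\la)|y_i|^2|x_j|^2 .
\]
\end{itemize}
\end{lemma}

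\begin{proof}
We use \eqref{eq:KR} for $f=(\la B-A)x$, with $\la=e^{\zeta_0}$, $x_j=e^{\zeta_j}$ for $j<n$, and $x_n=1$. Here $\sigma_i^2=\sum_jN_{ij}(\la)|x_j|^2$. The first column of $J$ is $\la Bx$, and the others are the first $n-1$ columns of $(\la B-A)\diag(x)$. Let $\bar y_i$ be the cofactors of the first column of $J$. On the event $f=0$ we have $y^*(\la B-A)=0$ and
\[
\det J=\la\,y^*Bx=y^*Ax .
\]
Up to sign, $\bar y_i$ is also the Jacobian determinant of the linear system $(f_l)_{l\ne i}$ in $\zeta'=(\zeta_1,\dots,\zeta_{n-1})$. This system almost surely has exactly one zero. Hence \eqref{eq:KR} gives, for fixed $\la$ and every nonnegative function $F_i$ of the rows $l\ne i$,
\begin{equation}\label{eq:one}
\int\E\big[F_i\,|y_i|^2\ \big|\ f_l=0\text{ for }l\ne i\big]\prod_{l\ne i}\frac1{\pi\sigma_l^2}\,d\zeta'=\E F_i .
\end{equation}
Note also that $\int d\zeta_0/\pi=4\log R$ over the annulus.

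For (a), let $F_i$ be the indicator of $\mathcal E_i(\la)$ and $F=\prod_iF_i$. Then
\[
F|\det J|^2\le n\sum_i|\la(Bx)_i|^2\,|y_i|^2F_i .
\]
The rows remain independent given $f=0$, and $\E[|\la(Bx)_i|^2\mid f_i=0]\le\sigma_i^2$. By \eqref{eq:KR} and \eqref{eq:one}, the expected number of eigenvalues with $F=1$ is at most $4n^2p\log R$.

For (b), let $F$ be the indicator that the inequality fails. Then $F|\det J|^2\le\delta\sum_i\sigma_i^2|y_i|^2$, and we use \eqref{eq:one} with $F_i=1$.
\end{proof}

The same computation gives the mean square sensitivity of the spectrum to each entry.

\begin{theorem}\label{th:sens}
Consider a Gaussian pencil with a fully indecomposable common profile $M$, and let $\pi$ be the optimal permutation in \eqref{eq:W}. Then, for all $i$ and $j$,
\[
\E\sum_{\la}\frac{M_{ij}\,|y_i|^2|x_j|^2}{|y^*Ax|^2+|y^*Bx|^2}=\P\big(\pi(i)=j\big),
\]
where the sum runs over the $n$ eigenvalues.
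\end{theorem}

\begin{proof}
Almost surely $A$ and $B$ are nonsingular, so $0$ and $\infty$ are not eigenvalues. Let $F$ be the summand. In the notation of the previous proof, its denominator is $(1+|\la|^{-2})|\det J|^2$, so that
\[
\frac{F|\det J|^2}{\sigma_i^2}=\frac{|\la|^2}{(1+|\la|^2)^2}\,F_i\,|y_i|^2,\qquad F_i=\frac{M_{ij}|x_j|^2}{\sum_lM_{il}|x_l|^2} .
\]
The first factor has integral $1$ with respect to $d\zeta_0/\pi$. By \eqref{eq:KR} and \eqref{eq:one}, the expectation we seek is $\E F_i$, where $x$ is the null vector of a Gaussian matrix with profile $M$ and row $i$ deleted. By Theorem~\ref{th:null}(a), this is the mean of $M_{ij}e^{\opt W^{ij}}/\sum_lM_{il}e^{\opt W^{il}}$. This ratio is the probability, given the other rows of $W$, that $l=j$ maximizes $W_{il}+\opt W^{il}$.
\end{proof}

\section{The conditioning of balanced pencils}\label{sec:bal}

We now show that balancing works when the variances are well connected, in the following sense.

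\begin{definition}
Let $h>0$ and $K\ge1$. A nonnegative square matrix $N$ is \emph{$(h,K)$-connected} if its row sums are at most $1$ and $N\ge S/K$ entrywise for some doubly stochastic matrix $S$ of conductance at least $h$.
\end{definition}

Such a matrix is fully indecomposable. A doubly stochastic matrix of conductance $h$ is $(h,1)$-connected. The parameter $K$ allows for weak entries, and it will enter the exponent of our bound only through $\log K$.

We need to bound the spread of two random vectors: the moduli of an eigenvector and the column scaling found by balancing. One lemma covers both.

\begin{lemma}\label{lem:spread}
Let $S$ be doubly stochastic with conductance at least $h>0$, and let $0<\tau\le1$. Let $\xi_1,\dots,\xi_n$ be independent vectors as in \eqref{eq:poinc}, let $V\in\R^n$ be a function of them, and put $U_i=\tau^{-1}\log\sum_jS_{ij}e^{\tau V_j}$. Assume the following.
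\begin{itemize}
\item[\rm(i)] If one vector $\xi_i$ is replaced by $\xi_i'$, the new value $V'$ satisfies $\osc(V'-V)\le2\|\xi_i'-\xi_i\|_\infty$.
\item[\rm(ii)] There is a random doubly stochastic matrix $\Pi$ such that, for each $i$,
\[
Y_i:=\sum_j\Pi_{ij}e^{\tau(U_i-V_j)}\le G_iH_i .
\]
Here $G_i$ is independent of $V$ modulo constants, $H_i$ is a function of $\xi_i$, and $\E G_i^2\le C_0$, $\E H_i^4\le C_0$.
\end{itemize}
Then $\P(\osc V>t)\le8n\,e^{-ch\tau t}$ for all $t>0$, where $c>0$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Add a random constant to $V$ so that the $n$th smallest of the $2n$ numbers $U_i,V_j$ is zero. Before this normalization, each of these numbers and their $n$th smallest value are monotone in $V$ and commute with the addition of constants. So, by (i), each normalized $U_i$ and $V_j$ is $2$-Lipschitz in each $\xi_l$. For $0<\theta\le\min(\tau,\theta_0/2)$ put
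\[
Z=\E\Big[\sum_i\cosh\theta U_i+\sum_j\cosh\theta V_j\Big].
\]
Applying \eqref{eq:poinc} successively to $\xi_n,\dots,\xi_1$ shows that $Z<\infty$.

Let $F_i=\sinh\theta U_i$ and $f_j=\sinh\theta V_j$. For real $u$ and $r\ge0$,
\[
|\sinh\theta(u\pm r)-\sinh\theta u|\le(e^{\theta r}-1)\cosh\theta u\le\frac\theta\tau\,e^{\tau r}\cosh\theta u .
\]
Both $S$ and $\Pi$ are doubly stochastic, and $\sum_jS_{ij}e^{\tau(V_j-U_i)}=1$. Therefore
\begin{align}
\sum_{i,j}S_{ij}|F_i-f_j|&=\sum_{i,j}\Pi_{ij}(F_i-f_j)+2\sum_{i,j}S_{ij}(f_j-F_i)_+\notag\\
&\le\frac\theta\tau\sum_i(Y_i+2)\cosh\theta U_i .\label{eq:key}
\end{align}

We take expectations, using $2Y_i\le G_i^2+H_i^2$. By independence, $\E[G_i^2\cosh\theta U_i]\le C_0\,\E\cosh\theta U_i$. Let $\E_i$ denote integration over $\xi_i$ alone, and put $\mu=\E_iU_i$. We have $\cosh\theta U_i\le e^{\theta|U_i-\mu|}\cosh\theta\mu$. The Cauchy--Schwarz inequality, \eqref{eq:poinc} and Jensen's inequality then give
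\[
\E_i[H_i^2\cosh\theta U_i]\le\sqrt{2C_0}\,\cosh\theta\mu\le\sqrt{2C_0}\ \E_i\cosh\theta U_i .
\]
So the mean of \eqref{eq:key} is at most $C'\theta Z/\tau$, where $C'$ depends only on $C_0$. By \eqref{eq:cheeger} and $|\sinh|\ge\cosh-1$, we get
\[
h(Z-2n)\le C'\theta Z/\tau .
\]
Choose $\theta=2ch\tau$ with $c$ so small that $\theta$ is admissible and $C'\theta/\tau\le h/2$. Then $Z\le4n$. If $\osc V>t$, then $\cosh\theta V_j\ge\frac12e^{\theta t/2}$ for some $j$, and Markov's inequality completes the proof.
\end{proof}

For null vectors, the matrix $\Pi$ is an optimal assignment supplied by Theorem~\ref{th:null}.

\begin{proposition}\label{prop:null}
Let $X$ be Gaussian with an $(h,K)$-connected profile $N$, and let $x$ be a null vector of $X$ with one fixed row deleted. Then
\begin{equation}\label{eq:tail}
\P\Big(\frac{\max_j|x_j|^2}{\min_j|x_j|^2}>e^t\Big)\le8n\exp\Big(-\frac{c\,h\,t}{1+\log K}\Big),\qquad t>0 .
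\end{equation}
\end{proposition}

\begin{proof}
Let $k$ be the deleted row. By Theorem~\ref{th:null}(a), with $M=N$, it suffices to bound $\osc V$ for $V_j=\opt W^{kj}$. We apply Lemma~\ref{lem:spread} with $\xi_i=(\log E_{ij})_j$ and $\tau=1/(8+\log K)$. Each assignment uses at most one entry of row $i$, so (i) holds.

Let $l$ maximize $V_l$. Extend the bijection $\pi$ of Theorem~\ref{th:null}(b) by $\pi(k)=l$, and let $\Pi$ be its permutation matrix. Then $Y_k\le1$. For $i\ne k$,
\[
e^{U_i}\le\sum_jS_{ij}e^{V_j}\le K\Lambda_ie^{t_i}\le K\Lambda_i\,e^{V_{\pi(i)}}\max_j\frac{N_{ij}}{E_{ij}} .
\]
Since $K^\tau\le e$, we may take $G_i=\Lambda_i^\tau$ and $H_i=e\,(\max_jN_{ij}/E_{ij})^\tau$. Theorem~\ref{th:null}(c) gives the independence of $G_i$ and $\E G_i^2\le2$. The maximum is distributed as $(\sum_jN_{ij})/E\le1/E$, with $E$ standard exponential. As $4\tau\le1/2$, we get $\E H_i^4\le e^4\sqrt\pi$.
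\end{proof}

Balancing is computed from the entries of the pencil, not from their variances. To control this difference we need a deterministic fact.

\begin{lemma}\label{lem:lip}
Let $M$ be fully indecomposable, and let $\diag(e^{V_j})$ be the right factor in its doubly stochastic scaling. If the entries of one row of $M$ are multiplied by $e^{\varepsilon_1},\dots,e^{\varepsilon_n}$, then the new vector $V'$ satisfies $\osc(V'-V)\le2\|\varepsilon\|_\infty$.
\end{lemma}
\begin{proof} See Appendix B. \end{proof}

\begin{proposition}\label{prop:sink}
Let $N=M_A+M_B$ be $(h,K)$-connected, and let $D_\ell,D_r$ balance the Gaussian pencil. Then $\P(\kappa_2(D_r)^2>e^t)$ is bounded by the right-hand side of \eqref{eq:tail}.
\end{proposition}

\begin{proof}
On the support of $N$ write $|A_{ij}|^2+|B_{ij}|^2=N_{ij}\omega_{ij}$. Each $\omega_{ij}$ is a convex combination of two independent standard exponential variables. Let $\xi_i$ collect the logarithms of these exponential variables for row $i$, and write $D_r^2=\diag(e^{V_j})$. Lemma~\ref{lem:lip} gives condition (i) of Lemma~\ref{lem:spread}. Put
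\[
\Gamma_i=\sum_jN_{ij}\omega_{ij},\qquad Z_i=\sum_jN_{ij}\omega_{ij}e^{V_j},\qquad\Pi_{ij}=N_{ij}\omega_{ij}e^{V_j}/Z_i .
\]
Then $D_\ell^2=\diag(1/Z_i)$ and $\Pi$ is doubly stochastic. Take $\tau=1/(8+\log K)$ and $q=\tau/(1-\tau)\le1/7$. The inequalities of Jensen and H\"older give, respectively,
\[
Y_i\le e^{\tau U_i}(\Gamma_i/Z_i)^\tau,\qquad e^{\tau U_i}\le(KZ_i)^\tau\Big(\sum_jS_{ij}\omega_{ij}^{-q}\Big)^{1-\tau}.
\]
Hence $Y_i\le H_i:=e\,\big(\Gamma_i+\sum_jS_{ij}\omega_{ij}^{-q}\big)$, which depends only on $\xi_i$. By convexity, $\E\omega_{ij}^4$ and $\E\omega_{ij}^{-4q}$ are bounded by absolute constants, and so is $\E H_i^4$. Thus (ii) holds with $G_i=1$.
\end{proof}

\begin{theorem}\label{th:bal}
Consider a Gaussian pencil such that some diagonal scaling of $M_A+M_B$ is $(h,K)$-connected. Let $R\ge2$ and $0<\eta<1$. With probability at least $1-\eta$, all eigenvalues of the balanced pencil with $1/R\le|\la|\le R$ satisfy
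\[
\kappa(\la)\le(n/\eta)^{C_R(1+\log K)/h},
\]
where $C_R$ depends only on $R$. If $M_A=M_B$, the bound holds for all eigenvalues, with an absolute constant in place of $C_R$.
\end{theorem}

\begin{proof}
A previous scaling does not affect the balanced pencil, so we may assume that $N=M_A+M_B$ is itself $(h,K)$-connected. Put
\[
t=C_R'\,\frac{1+\log K}{h}\,\log\frac n\eta,\qquad\delta=\frac{\eta}{16\,n\log R},
\]
with $C_R'$ large enough.

In the annulus, $N(\la)/R^2$ is $(h,KR^4)$-connected. A right eigenvector is the null vector of $\la B-A$ with any one row deleted. So Proposition~\ref{prop:null} and Lemma~\ref{lem:transfer}(a) show that, except with probability $\eta/4$, all right eigenvectors for the annulus satisfy $\min_j|x_j|^2\ge e^{-t}\|x\|_2^2/n$. The row sums of $N(\la)$ are at least $1/(KR^2)$. By Lemma~\ref{lem:transfer}(b), except with a further probability $\eta/4$,
\[
|y^*Ax|^2\ge\frac{\delta e^{-t}}{nKR^2}\,\|x\|_2^2\|y\|_2^2 .
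\]
Thus, before balancing, $\kappa(\la)^2\le nKR^2e^t\delta^{-1}\|(A,B)\|_F^2$.

By Proposition~\ref{prop:sink}, $\kappa_2(D_r)^2\le e^t$ except with probability $\eta/4$. In the notation of its proof,
\[
\kappa_2(D_\ell)^2\le\kappa_2(D_r)^2\,\frac{\max_i\Gamma_i}{\min_i\Gamma_i},\qquad\|(A,B)\|_F^2=\sum_i\Gamma_i .
\]
We have $\E\Gamma_i\le1$ and, by convexity, $\E(K\Gamma_i)^{-1/2}\le\sqrt\pi$. Hence $\sum_i\Gamma_i\le Cn/\eta$ and $1/\min_i\Gamma_i\le CK(n/\eta)^2$, except with probability $\eta/4$. Balancing multiplies $\kappa(\la)$ by at most $\kappa_2(D_\ell)\kappa_2(D_r)$, which gives the stated bound. The last assertion follows from Remark~\ref{rem:rot}.
\end{proof}

\begin{remark}
Let $s_2<1$ be the second singular value of the doubly stochastic scaling of $M_A+M_B$. With $K=1$, the bound becomes $(n/\eta)^{2C_R/(1-s_2)}$. So the number that governs the speed of the Sinkhorn--Knopp algorithm on the variances also bounds the conditioning that balancing achieves. The bound is polynomial in $n$, for instance, for any diagonal scaling of the biadjacency matrix of a cubic bipartite expander. Since $\kappa\ge1$, no equivalence transformation, diagonal or not, can then improve on balancing by more than a polynomial factor for the eigenvalues covered by the theorem.
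\end{remark}

We also obtain a bound of the type proved in \cite{RZ}, for complex Gaussian entries and with no density assumption.

\begin{corollary}
If $X$ is Gaussian with an $(h,K)$-connected profile and $0<\eta<1$, then $\|X^{-1}\|_F\le(n/\eta)^{C(1+\log K)/h}$ with probability at least $1-\eta$.
\end{corollary}

\begin{proof}
Column $i$ of $X^{-1}$ is $x/(Xx)_i$, where $x$ is the null vector of the other rows. Given $x$, we have $|(Xx)_i|^2\ge E\min_j|x_j|^2/K$ with $E$ standard exponential. Apply Proposition~\ref{prop:null} and take a union bound over $i$.
\end{proof}

\section{A randomized scaling for pencils with an arbitrary common profile}\label{sec:worst}

When the conductance is small, Theorem~\ref{th:bal} says little, and we will see in Section~\ref{sec:ex} that balancing can then fail. The identities of Section~\ref{sec:exact} suggest a different scaling for a pencil with common profile $M$.

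\medskip
\noindent\textbf{Algorithm 1} \emph{(Random assignment scaling for $M\ge0$ with a positive diagonal)}
\begin{itemize}
\item[(1)] Draw standard exponential variables $E_{ij}$, independent of each other and of the pencil. Set $W_{ij}=\log(M_{ij}/E_{ij})$.
\item[(2)] Compute optimal dual variables of the assignment problem for $W$, that is, $u,v\in\R^n$ with $W_{ij}\le u_i+v_j$ for all $i,j$ and $\sum_iu_i+\sum_jv_j=\opt W$.
\item[(3)] Return $D_\ell=\diag(e^{-u_i/2})$ and $D_r=\diag(e^{-v_j/2})$.
\end{itemize}
\medskip

With the Hungarian method this takes $O(n^3)$ operations. Note that the input is the matrix of variances. For the analysis we need a concentration estimate.

\begin{lemma}\label{lem:conc}
Let $M$ have order at most $n$ and a positive diagonal, and let $F$ be either $\log|\det X|^2$ or $\opt W$. Then $\E e^{\theta(F-\E F)}\le e^{2\theta^2n}$ for $|\theta|\le1/2$.
\end{lemma}

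\begin{proof}
Let $\E_i$ denote integration over row $i$. By \eqref{eq:row}, $F-\E_iF=\pm(\log E+\gamma)$, with $E$ standard exponential and independent of the other rows. Reveal the rows one at a time. The $i$th martingale difference of $F$ is a conditional expectation of $F-\E_iF$. By Jensen's inequality, its conditional moment generating function is at most $\Gamma(1\pm\theta)e^{\pm\gamma\theta}\le e^{2\theta^2}$, where $\Gamma$ is the gamma function.
\end{proof}

In the rest of this section we fix a sufficiently large absolute constant $C_1$ and put
\[
T=C_1\sqrt{n\log n},\qquad\theta=\tfrac12\sqrt{(\log n)/n},\qquad p=e^{2\theta^2n-\theta T}=n^{(1-C_1)/2}.
\]
By Lemma~\ref{lem:conc}, each of the events $F>\E F+T$ and $F<\E F-T$ has probability at most $p$.

\begin{proposition}\label{prop:entry}
Consider a Gaussian pencil whose common profile $M$ has a positive diagonal. With probability at least $1-1/(2n)$, all its eigenvalues satisfy
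\begin{equation}\label{eq:entry}
\frac{|y_i|^2|x_j|^2}{|y^*Ax|^2+|y^*Bx|^2}\le\exp\big(\varphi(M^{ij})-\varphi(M)+3T\big)\qquad\text{for all }i,j .
\end{equation}
\end{proposition}

\begin{proof}
Assume first that $M$ is positive. By Remark~\ref{rem:rot} it suffices to treat the annulus with $R=2$. The matrix $X(\la)=(\la B-A)/\sqrt{1+|\la|^2}$ has profile $M$ for each $\la$. Put $c_{ij}(\la)=|\det X(\la)^{ij}|^2$.

Let $d\nu=d\la/(\pi(1+|\la|^2)^2)$ be the uniform probability measure on the Riemann sphere. The function $|\det(\la B-A)^{ij}|^{2\theta}$ is subharmonic. Averaging it over circles centered at $0$ gives
\[
c_{ij}(0)^\theta\le\big(1+(n-1)\theta\big)\int c_{ij}^\theta\,d\nu .
\]
By rotation, the same bound holds for $c_{ij}(\la)^\theta$ at every $\la$. Lemma~\ref{lem:conc} and Markov's inequality now show that, except with probability $n^3p$,
\begin{equation}\label{eq:up}
c_{ij}(\la)\le e^{\varphi(M^{ij})+T}\qquad\text{for all }i,j,\la .
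\end{equation}

Let $\mathcal E_i(\la)$ be the event $\sum_jM_{ij}c_{ij}(\la)<e^{\varphi(M)-T}$. It does not depend on row $i$. By \eqref{eq:row} and $\P(E<1)>1/2$, its probability is at most $2p$. By Lemma~\ref{lem:transfer}(a), except with probability $8n^2p$, all eigenvalues in the annulus satisfy
\begin{equation}\label{eq:low}
\sum_{k,l}M_{kl}c_{kl}(\la)\ge e^{\varphi(M)-T}.
\end{equation}
At a simple eigenvalue the numbers $c_{ij}(\la)$ are proportional to $|y_i|^2|x_j|^2$. So Lemma~\ref{lem:transfer}(b) with $\delta=e^{-T}$ shows that, except with probability $4ne^{-T}$, the left-hand side of \eqref{eq:entry} is at most $e^Tc_{ij}/\sum_{k,l}M_{kl}c_{kl}$. Together with \eqref{eq:up} and \eqref{eq:low}, this proves \eqref{eq:entry}. The total failure probability is $3(n^3p+8n^2p+4ne^{-T})\le1/(2n)$ for $C_1$ large.

For general $M$, add to $A$ and $B$ independent standard Gaussian matrices multiplied by $\sqrt\varepsilon$, and let $\varepsilon\downarrow0$ along a sequence. The eigenvalues of the limit are almost surely simple, so the left-hand sides of \eqref{eq:entry} converge. The right-hand sides converge by Corollary~\ref{cor:det}. With probability at least $1-1/(2n)$, \eqref{eq:entry} holds for infinitely many terms of the sequence, and hence in the limit.
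\end{proof}

\begin{theorem}\label{th:worst}
Consider a Gaussian pencil with common profile $M$. Each of the following holds with probability at least $1-1/n$.
\begin{itemize}
\item[\rm(a)] If $M$ has a positive diagonal, the pencil scaled by Algorithm~1 has $\kappa_{\max}\le e^{C\sqrt{n\log n}}$.
\item[\rm(b)] If $M$ is fully indecomposable, the balanced pencil has $\kappa_{\max}\le e^{Cn}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Given $W$, the scaled pencil is Gaussian with common profile $\widetilde M_{ij}=M_{ij}e^{-u_i-v_j}\le E_{ij}$. Its squared Frobenius norm has mean at most $2n^2$, so it is at most $16n^3$ except with probability $1/(8n)$. Dual feasibility gives $\opt W^{ij}\le\opt W-u_i-v_j$. By Corollary~\ref{cor:det} and Lemma~\ref{lem:conc}, except with probability $(n^2+1)p$, we have for all $i,j$
\begin{align*}
\varphi(\widetilde M^{ij})-\varphi(\widetilde M)&=\psi(M^{ij})-\psi(M)+u_i+v_j+2\gamma\\
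&\le\opt W^{ij}-\opt W+u_i+v_j+2T+2\gamma\ \le\ 2T+2\gamma .
\end{align*}
Apply Proposition~\ref{prop:entry} to $\widetilde M$ and sum \eqref{eq:entry} over $i$ and $j$. This gives $\kappa_{\max}^2\le16n^5e^{5T+2\gamma}$.

(b) We may assume that $M$ is doubly stochastic. Except with probability $2(n^2+1)p$, the variables $\log|\det A|^2$ and $\log|\det A^{ij}|^2$ are all within $T$ of their means. Then \eqref{eq:entry} implies
\[
\frac{|y_i|^2|x_j|^2}{|y^*Ax|^2+|y^*Bx|^2}\le e^{5T}|(A^{-1})_{ji}|^2 .
\]
A diagonal scaling multiplies both sides by the same factor. So this inequality also holds for the balanced pencil $\la\widetilde B-\widetilde A$. The rows of $\widetilde A$ have norm at most $1$, so its cofactors have modulus at most $1$. Therefore
\[
\kappa_{\max}^2\le n^3e^{5T}/|\det\widetilde A|^2 .
\]

It remains to bound $|\det\widetilde A|^2=\det(D_\ell D_r)^2|\det A|^2$ from below. Let $\widehat M_{ij}=|A_{ij}|^2+|B_{ij}|^2$ and $\widehat S=D_\ell^2\widehat MD_r^2$. Jensen's inequality gives
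\[
-\log\det(D_\ell D_r)^2=\sum_{i,j}\widehat S_{ij}\log\frac{\widehat M_{ij}}{\widehat S_{ij}}\le n\log\frac{\sum_{i,j}\widehat M_{ij}}n .
\]
The last sum has mean $2n$ and variance at most $2n$, so it is at most $6n$ except with probability $1/(8n)$.

Finally, $\varphi(M)\ge\log\per M-\gamma n$, as in \cite{Bar}. Indeed, $\E|\det A|^2=\per M$. When the rows are revealed one at a time, the ratio of consecutive conditional expectations of $|\det A|^2$ is a convex combination of standard exponential variables, so its expected logarithm is at least $-\gamma$. The van der Waerden inequality \cite{Ego} gives $\per M\ge n!/n^n\ge e^{-n}$. Hence $|\det\widetilde A|^2\ge6^{-n}e^{-(1+\gamma)n-T}$.
\end{proof}

Neither bound depends on the sizes of the variances.

\section{Examples on the limits of diagonal scaling}\label{sec:ex}

We now show that the exponent in Theorem~\ref{th:worst}(b) has the right order, and that the exponent in Theorem~\ref{th:worst}(a) is optimal up to a factor $O(\sqrt{\log n})$.

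\begin{theorem}\label{th:lower}
There are fully indecomposable zero-one matrices $M$ for which the Gaussian pencil with common profile $M$ behaves as follows.
\begin{itemize}
\item[\rm(a)] For one family, with $n=3L+1$, the balanced pencil has $\kappa_{\max}\ge2^{n/7}$ with probability tending to $1$ as $n\to\infty$.
\item[\rm(b)] For another family, with $n$ even and large, there is an event of probability at least $c$ on which every diagonal scaling of the pencil has $\kappa_{\max}\ge e^{\sqrt n}/(2n^2)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Remark~\ref{rem:rot}, the mean distribution of the eigenvalues is uniform on the Riemann sphere. Under this distribution $|\la|^2/(1+|\la|^2)$ is uniform on $[0,1]$. So, except with probability $2/n$, both $|y^*Ax|$ and $|y^*Bx|$ are at least $1/n$ times the denominator of \eqref{eq:kappa}, for all eigenvalues. This event is not affected by scaling. We have $A^{-1}=\sum_\la xy^*/(y^*Ax)$, and likewise for $B$. So on this event every scaling of the pencil satisfies
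\begin{equation}\label{eq:inv}
\|(A,B)\|_F\,\max\big(\|A^{-1}\|_2,\|B^{-1}\|_2\big)\le n^2\kappa_{\max}.
\end{equation}

(a) Index the rows and the columns by $0$ and by the pairs $(a,k)$, with $a=1,2,3$ and $k=1,\dots,L$. For each $a$, put ones in the $L$ diagonal positions $((a,k),(a,k))$ and in the $L+1$ off-diagonal positions
\[
(0,(a,1)),\qquad((a,k),(a,k+1))\ \text{ for }k<L,\qquad((a,L),0).
\]
The bipartite graph consists of three paths from row $0$ to column $0$. The doubly stochastic matrices with this pattern have a value $t_a$ in the off-diagonal positions of path $a$ and $1-t_a$ in its diagonal positions, where $t_1+t_2+t_3=1$.

For a matrix $X$ with this pattern, let $r_a(X)$ be the product of the off-diagonal entries of path $a$ divided by the product of its diagonal entries. A scaling multiplies $r_1,r_2,r_3$ by a common factor. Let $\widehat M_{ij}=|A_{ij}|^2+|B_{ij}|^2$, and let $t_a$ be the values in its doubly stochastic scaling. Then
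\[
(L+1)\log t_a-L\log(1-t_a)-\log r_a(\widehat M)
\]
does not depend on $a$. By the law of large numbers, $\log r_a(\widehat M)=o(L)$ in probability. The function $(L+1)\log t-L\log(1-t)$ has derivative at least $4L$, so each $t_a$ tends to $1/3$ in probability.

In the balanced pencil, $|\widetilde A_{ij}|^2$ equals $t_a$ or $1-t_a$ times $|A_{ij}|^2/\widehat M_{ij}$. These ratios are independent and uniform on $[0,1]$. The law of large numbers gives $|r_a(\widetilde A)|=2^{-L/2+o(L)}$. Eliminating the three bidiagonal blocks leaves the Schur complement
\[
1/(\widetilde A^{-1})_{00}=\pm\big(r_1(\widetilde A)+r_2(\widetilde A)+r_3(\widetilde A)\big).
\]
Hence $\|\widetilde A^{-1}\|_2\ge2^{n/6-o(n)}$, and \eqref{eq:inv} applies.

(b) Put ones in the positions $(k,k)$ and $(k,k+1)$, with indices modulo $n$. Let $m=n/2+1$, $a_k=A_{k,k+1}/A_{kk}$ and $b_k=B_{k,k+1}/B_{kk}$. Then
\[
|(A^{-1})_{1m}A_{mm}|=\frac{\prod_{k<m}|a_k|}{|1-\prod_ka_k|},\qquad
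|(B^{-1})_{m1}B_{11}|=\frac{\prod_{k\ge m}|b_k|}{|1-\prod_kb_k|}.
\]
The product of these two numbers is invariant under diagonal scaling. By \eqref{eq:inv} it is at most $(n^2\kappa_{\max})^2$ for every scaling. The variables $\log|a_k|$ and $\log|b_k|$ are independent and identically distributed, with mean zero and finite positive variance. By the central limit theorem, with probability bounded below, both numerators are at least $e^{\sqrt n}$ while $\prod_k|a_k|\le1$ and $\prod_k|b_k|\le1$. The product is then at least $e^{2\sqrt n}/4$.
\end{proof}

\begin{remark}
Taking the direct sum of a bounded number of copies raises the probability in (b) to any fixed value below $1$, with a bound $e^{\Omega(\sqrt n)}$. In (a), the doubly stochastic scaling of $M$ has conductance $h\ge1/(3n)$. So $\log\kappa_{\max}\ge c/h$ for this family, while Theorem~\ref{th:bal} gives $\log\kappa_{\max}\le C(\log n)/h$.
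\end{remark}

Our last example is deterministic. It shows that balancing can spoil every eigenvalue of a well conditioned pencil, so it is a counterpart for pencils of the example of Watkins \cite{Wat}.

\begin{example}
Let $n$ be even, $z_k=0$ for $k\le n/2$, and $z_k=1$ for $k>n/2$. Consider the cyclic bidiagonal pencil with entries $\la-z_k$ in position $(k,k)$ and $-(2-z_k\la/2)$ in position $(k,k+1)$. Each function $b_k(\la)=(\la-z_k)/(2-z_k\la/2)$ is a Blaschke factor for the disc $|\la|<2$. The eigenvalues solve $\prod_kb_k(\la)=1$, so they are simple and lie on $|\la|=2$. The eigenvectors are given by $x_1=1$, $x_{k+1}=b_k(\la)x_k$ and $\bar y_k=1/((\la-z_k)x_k)$. Hence $|x_k|=1$, $1/3\le|y_k|\le1$, and
\[
y^*Ax=\la\,y^*Bx=\sum_k\frac{4-z_k^2}{|\la-z_k|^2}\in[\,n/3,\,3n\,].
\]
Thus $\kappa_{\max}=O(\sqrt n)$, which is the order attained by a balanced diagonal pencil.

A doubly stochastic matrix with this pattern has a constant value $t$ on the diagonal and $1-t$ off it. In $[\,|A_{ij}|^2+|B_{ij}|^2\,]$, the ratio of the diagonal to the off-diagonal entry is $1/4$ in the first half of the rows and $8/17$ in the second. So $t/(1-t)=\sqrt{2/17}$, and the entries $d_k$ of $D_r$ vary by a factor $(32/17)^{n/8}$. The entries of $D_\ell$ are within constant factors of $1/d_k$. After balancing, the components of the right and left eigenvectors have moduli of order $1/d_k$ and $d_k$, respectively. Therefore every eigenvalue of the balanced pencil satisfies $\kappa(\la)\ge c\,(32/17)^{n/8}/\sqrt n$.
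\end{example}

\section{Concluding remarks}\label{sec:end}

For complex Gaussian pencils with a fully indecomposable pattern, a random max-plus problem gives the exact mean distribution of the moduli of the nonzero finite eigenvalues and their right eigenvectors. This led to a polynomial bound on the condition numbers after balancing when the variances are well connected, valid in a fixed annulus, or everywhere for a common profile. For a common profile it also showed that, in the worst case, balancing loses a number of digits of order $n$, while the best diagonal scaling loses between order $\sqrt n$ and order $\sqrt{n\log n}$.

Several questions remain. The exact identity uses centered complex Gaussian entries, and we have not proved analogous bounds for real or non-Gaussian pencils. Theorem~\ref{th:bal} concerns the limit of the Sinkhorn--Knopp algorithm, possibly rounded to powers of $2$. It does not cover the relaxed stopping criterion of \cite{DQV}, nor the regularized scalings proposed there for singular and rectangular pencils. Finally, we do not know whether the bound of Theorem~\ref{th:worst}(a) can be reached by a scaling that sees only the moduli of the entries instead of their variances.

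\section*{Appendix A: Proof of Lemma~\ref{lem:generic}}

Regard $\det(\la B-A)$ as a polynomial in $\la$ and in the entries of positive variance. It is nonzero, and it has degree at most one in each entry. So a repeated irreducible factor cannot involve any entry. The coefficient of each monomial in the entries that occurs is $\pm\la^k$ for some $k$, so such a factor can only be $\la$. After the largest power of $\la$ is removed, the discriminant with respect to $\la$ is therefore a nonzero polynomial in the entries. It vanishes with probability zero.

By a theorem of Frobenius \cite[Chapter 9]{BR}, the determinant of a matrix of indeterminates with a fully indecomposable pattern is irreducible. Each cofactor is a nonzero polynomial of smaller degree. Hence the matrices with this pattern for which the determinant and a cofactor both vanish form a set of codimension at least $2$. For each $\la\ne0$, the linear map $(A,B)\mapsto\la B-A$ is onto the space of matrices with this pattern. So the pairs $(A,B)$ that are mapped into that set for some $\la\ne0$ lie in a set of codimension at least $1$, which has probability zero. \qed

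\section*{Appendix B: Proof of Lemma~\ref{lem:lip}}

Let $i$ be the modified row, let $S$ and $S'$ be the two doubly stochastic matrices, and put $d=V'-V$. We may assume that $d$ is not constant. There are numbers $\nu_l$ such that
\[
S'_{lj}=S_{lj}e^{d_j-\nu_l}\quad(l\ne i),\qquad S'_{ij}=S_{ij}e^{d_j+\varepsilon_j-\nu_i}.
\]
Let $\mathcal J$ be the set of columns where $d$ is maximal. For $l\ne i$ we have $e^{\nu_l}=\sum_jS_{lj}e^{d_j}$. Hence $\nu_l\le\max_jd_j$, with equality only if row $l$ is supported in $\mathcal J$.

Suppose that $d_j+\varepsilon_j>\nu_i$ for all $j\in\mathcal J$. Then $S'\ge S$ in the columns of $\mathcal J$. The column sums agree, so $S'=S$ in these columns. This forces row $i$ to vanish on $\mathcal J$, and every other row that meets $\mathcal J$ to be supported in $\mathcal J$. The bipartite graph would then be disconnected, which is a contradiction.

Thus $d_j+\varepsilon_j\le\nu_i$ for some $j$ that maximizes $d$. In the same way, $d_k+\varepsilon_k\ge\nu_i$ for some $k$ that minimizes $d$. Therefore $\osc d\le\varepsilon_k-\varepsilon_j\le2\|\varepsilon\|_\infty$. \qed

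\begin{thebibliography}{99}
\small
\bibitem{ABG} M. Akian, R. Bapat, and S. Gaubert, \emph{Perturbation of eigenvalues of matrix pencils and the optimal assignment problem}, C. R. Math. Acad. Sci. Paris, 339 (2004), pp. 103--108.
\bibitem{AW} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.
\bibitem{Bar} A. Barvinok, \emph{Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor}, Random Structures Algorithms, 14 (1999), pp. 29--61.
\bibitem{BS} A. Barvinok and A. Samorodnitsky, \emph{Random weighting, asymptotic counting, and inverse isoperimetry}, Israel J. Math., 158 (2007), pp. 159--191.
\bibitem{Bob} S. G. Bobkov, \emph{Isoperimetric and analytic inequalities for log-concave probability measures}, Ann. Probab., 27 (1999), pp. 1903--1921.
\bibitem{BL} S. G. Bobkov and M. Ledoux, \emph{Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution}, Probab. Theory Related Fields, 107 (1997), pp. 383--400.
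\bibitem{BR} R. A. Brualdi and H. J. Ryser, \emph{Combinatorial Matrix Theory}, Cambridge University Press, 1991.
\bibitem{CC} D. Cheung and F. Cucker, \emph{Smoothed analysis of componentwise condition numbers for sparse matrices}, arXiv:1302.6004.
\bibitem{Cook} N. Cook, \emph{Lower bounds for the smallest singular value of structured random matrices}, Ann. Probab., 46 (2018), pp. 3442--3500.
\bibitem{DQV} F. M. Dopico, M. C. Quintana, and P. Van Dooren, \emph{Diagonal scalings for the eigenstructure of arbitrary pencils}, arXiv:2009.00482.
\bibitem{Ego} G. P. Egorychev, \emph{The solution of van der Waerden's problem for permanents}, Adv. Math., 42 (1981), pp. 299--305.
\bibitem{FS} A. Frieze and G. B. Sorkin, \emph{The probabilistic relationship between the assignment and asymmetric traveling salesman problems}, SIAM J. Comput., 36 (2007), pp. 1435--1452.
\bibitem{GS} S. Gaubert and M. Sharify, \emph{Tropical scaling of polynomial matrices}, arXiv:0905.0121.
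\bibitem{HS} B. Huber and B. Sturmfels, \emph{A polyhedral method for solving sparse polynomial systems}, Math. Comp., 64 (1995), pp. 1541--1555.
\bibitem{JLL} R. James, J. Langou, and B. R. Lowery, \emph{On matrix balancing and eigenvector computation}, arXiv:1401.5766.
\bibitem{Kni} P. A. Knight, \emph{The Sinkhorn--Knopp algorithm: convergence and applications}, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 261--275.
\bibitem{LVD} D. Lemonnier and P. Van Dooren, \emph{Balancing regular matrix pencils}, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 253--263.
\bibitem{MR} G. Malajovich and J. M. Rojas, \emph{High probability analysis of the condition number of sparse polynomial systems}, Theoret. Comput. Sci., 315 (2004), pp. 525--555.
\bibitem{McF} D. McFadden, \emph{Conditional logit analysis of qualitative choice behavior}, in Frontiers in Econometrics, Academic Press, 1974, pp. 105--142.
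\bibitem{ON} M. Olschowka and A. Neumaier, \emph{A new pivoting strategy for Gaussian elimination}, Linear Algebra Appl., 240 (1996), pp. 131--151.
\bibitem{RST} J. Richter-Gebert, B. Sturmfels, and T. Theobald, \emph{First steps in tropical geometry}, Contemp. Math., 377 (2005), pp. 289--317.
\bibitem{RZ} M. Rudelson and O. Zeitouni, \emph{Singular values of Gaussian matrices and permanent estimators}, Random Structures Algorithms, 48 (2016), pp. 183--212.
\bibitem{SK} R. Sinkhorn and P. Knopp, \emph{Concerning nonnegative matrices and doubly stochastic matrices}, Pacific J. Math., 21 (1967), pp. 343--348.
\bibitem{SS} G. W. Stewart and J.-G. Sun, \emph{Matrix Perturbation Theory}, Academic Press, 1990.
\bibitem{Tik} K. Tikhomirov, \emph{On pseudospectrum of inhomogeneous non-Hermitian random matrices}, arXiv:2307.08211.
\bibitem{Ward} R. C. Ward, \emph{Balancing the generalized eigenvalue problem}, SIAM J. Sci. Statist. Comput., 2 (1981), pp. 141--152.
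\bibitem{Wat} D. S. Watkins, \emph{A case where balancing is harmful}, Electron. Trans. Numer. Anal., 23 (2006), pp. 1--4.
\end{thebibliography}

\end{document}
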